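# A restarted dual averaging method for noisy pseudomonotone equilibrium problems in metric spaces with a $q$-uniformly convex regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yotkaew, Wairojjana and Pakkaranang proposed a method for the minimum-norm solution of a pseudomonotone equilibrium problem in a Hilbert space. They assume exact data, a Lipschitz-type inequality and weak upper semicontinuity. We prove a strong convergence theorem that needs none of these three assumptions and no inner product. The feasible set is a complete metric space with a convex structure and a regularizer $h$ that is uniformly convex of power type. The bifunction is pseudomonotone, metrically upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. Each step observes one random convex model of it, whose slope and error need only bounded moments of some order $r>1$. If some solution has finite $h$, the outputs of the restarted runs converge almost surely, in the metric, to the solution that minimizes $h$. For $r=1$ no method can do this, even on an interval. The theorem applies in Hilbert spaces, $L^p$ spaces ($1<p<\infty$), Hadamard spaces and Wasserstein spaces $W_p$ ($p\ge2$), and to probability densities with the entropy.

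**Keywords:** strong convergence; equilibrium problem; pseudomonotone bifunction; heavy-tailed noise; dual averaging

**Mathematics Subject Classification:** 47J25, 65K15, 90C15, 90C33

## 1. Introduction

Let $\mathcal D$ be a nonempty set and let $f:\mathcal D\times\mathcal D\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* asks for $\zeta^*\in\mathcal D$ with
$$f(\zeta^*,y)\ge0\qquad\forall\,y\in\mathcal D.\tag{EP}$$
We write $S_{EP}$ for its solution set. Usually $\mathcal D$ is a closed convex subset of a real Hilbert space $\mathcal E$, the bifunction is defined on $\mathcal E\times\mathcal E$, and one assumes:

- **(C1)** $f$ is *pseudomonotone*: $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in\mathcal D$.
- **(C2)** $f(x,z)\le f(x,y)+f(y,z)+k_1\|x-y\|^2+k_2\|y-z\|^2$ for $x,y,z\in\mathcal D$.
- **(C3)** $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $\mathcal D$ for each $y\in\mathcal D$.
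- **(C4)** Each $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal E$.

Variational inequalities, fixed point problems and Nash games all fit this model [3]. Its basic solver is the extragradient method of [20], which solves two proximal subproblems per step. Yotkaew, Wairojjana and Pakkaranang [22] added inertia, an anchor at the origin and a non-monotone stepsize. Their Theorem 3.2 asserts strong convergence to $P_{S_{EP}}(0)$ under (C1)–(C4). Their stepsize rule needs a correction, as Example 5.1 shows.

Other work relaxes this setting in three ways.

- *Regularity.* Deng, Hu and Fang [7] obtain strong convergence in Hilbert spaces without (C2), assuming a dual solution in place of (C1). Their line search uses exact values of $f$.
- *Geometry.* Strongly convergent methods in Hadamard spaces are given in [13–15], and in [8] for strongly quasiconvex bifunctions. They use exact data and nonpositive curvature. Bayraktar, Ekren, Vy and Zhang [2] select equilibria of monotone measure-valued problems by entropic regularization.
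- *Noise.* Iterative regularization for monotone stochastic variational inequalities is studied in [16]. Pseudomonotone ones are treated in [11] with growing batches. Both papers concern Lipschitz operators in finite dimension and noise of finite variance.

This leaves the following question.

*Can the least-norm solution of a nonsmooth pseudomonotone problem be found, in the strong sense, from one noisy observation per step, without weak continuity or a curvature bound?*

We show that it can. To our knowledge this is new even in Hilbert spaces. The contributions are as follows.

(•) We prove almost sure strong convergence of the outputs of a restarted method, under conditions (H), (F1)–(F3) and (O1)–(O3) below (Theorem 3.3). Its parameters do not depend on the problem, and the noise may have infinite variance.

(•) We apply the theorem to the Hilbert setting of [22], to variational inequalities in Banach spaces, to geodesic spaces and to nonatomic games.

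(•) We show that the moment condition $r>1$ cannot be weakened to $r=1$ for any method (Example 5.2).

The method builds on Nesterov's dual averaging [18]. Controlling heavy tails by uniform convexity goes back to Nemirovski and Yudin [17], and one-sided stochastic models are used in [5]. Bounding the least norm from below by an aggregated cut is the idea of Haugazeau-type methods [4]. Adaptive anchoring appears in [10]. What we add is a discount rule that keeps the iterates close to a compact curve, so that metric continuity of $f$ is enough.

Section 2 fixes the setting and constructs this curve. Section 3 contains the method and the main theorem. Section 4 gives the applications, and Section 5 the two examples.

## 2. Preliminaries

From now on $(\mathcal D,d)$ is a complete metric space. For $x,y\in\mathcal D$ and $t\in(0,1)$ we are given a point $[x,y]_t\in\mathcal D$, and we assume that $[x,y]_t\to x$ as $t\downarrow0$. Line segments and geodesics are the main examples.

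**Definition 2.1.** A set is *convex* if it contains $[x,y]_t$ whenever it contains $x$ and $y$. A function $g$ is *convex* if $g([x,y]_t)\le(1-t)g(x)+tg(y)$ for all $x,y,t$.

We abbreviate "lower semicontinuous" to lsc. The only geometric assumption concerns the regularizer.

**(H)** The function $h:\mathcal D\to[0,\infty]$ is proper and lsc, and for some $q\ge2$
$$h([x,y]_t)\le(1-t)h(x)+th(y)-t(1-t)\,d^q(x,y)\qquad\forall\,x,y,t.\tag{2.1}$$

In a Hilbert space one takes $h=\|\cdot\|^2$ and $q=2$. The bifunction satisfies $f(x,x)=0$ and:

- **(F1)** $f$ is pseudomonotone.
- **(F2)** Each $f(\cdot,y)$ is upper semicontinuous for the metric $d$.
- **(F3)** Each $f(x,\cdot)$ is convex and lsc, and has the same infimum on $\operatorname{dom}h$ as on $\mathcal D$.

The last requirement is void when $h$ is finite. By (F1), $f(x,y)>0$ implies $f(y,x)<0$.

**Lemma 2.2.** *Let $\Psi$ be lsc and bounded below, and let it satisfy (2.1) in place of $h$. Let $C$ be a closed convex set that meets $\operatorname{dom}\Psi$. Then $\Psi$ has a unique minimizer $x$ on $C$, and $\Psi(y)\ge\Psi(x)+d^q(x,y)$ for all $y\in C$.*

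*Proof.* By (2.1) with $t=\frac12$, every minimizing sequence is Cauchy. Its limit $x$ is a minimizer. Now insert (2.1) in $\Psi(x)\le\Psi([x,y]_t)$, divide by $t$, and let $t\downarrow0$. □

We put
$$h_0=\min_{\mathcal D}h,\qquad h^*=\inf_{S_{EP}}h\in[h_0,\infty],\qquad \mathcal D_\ell=\{x:h(x)\le\ell\}\quad(h_0\le\ell<\infty).$$
Each $\mathcal D_\ell$ is nonempty, closed and convex. It is bounded by Lemma 2.2.

Restricting (EP) to such sets is a standard step in existence theory [12, 15]. The next proof follows the elementary approach to the KKM principle for convex sets; compare [9].

**Lemma 2.3.** *Assume (H) and (F1)–(F3).*

*(i) Let $C$ be convex and $z\in C$. Then $f(z,y)\ge0$ for all $y\in C$ if and only if $f(y,z)\le0$ for all $y\in C$. In particular, $S_{EP}$ is closed and convex.*

*(ii) For every finite $\ell\ge h_0$ there is $z_\ell\in\mathcal D_\ell$ with $f(y,z_\ell)\le0$ for all $y\in\mathcal D_\ell$.*

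*Proof.* (i) One implication is (F1). For the other, put $y_t=[z,y]_t$. Then
$$0=f(y_t,y_t)\le(1-t)f(y_t,z)+tf(y_t,y)\le tf(y_t,y).$$
Letting $t\downarrow0$ and using (F2) gives $f(z,y)\ge0$.

(ii) We first show that a family of closed convex subsets of $\mathcal D_\ell$ with the finite intersection property has a common point. For a finite subfamily $J$, let $x_J$ minimize $h$ on its intersection. If $J\subset J'$, Lemma 2.2 gives $d^q(x_J,x_{J'})\le h(x_{J'})-h(x_J)$. The net $h(x_J)$ is nondecreasing and at most $\ell$, so $(x_J)$ is Cauchy. Its limit lies in every member of the family.

It therefore suffices to prove the following claim. For $y_1,\dots,y_k\in\mathcal D_\ell$, the smallest closed convex set $C$ containing these points has a point at which $g=\max_i f(y_i,\cdot)$ is nonpositive.

We use induction on $k$, the case $k=1$ being clear. The first paragraph, applied to the sublevel sets of $g$ in $C$, shows that $g$ attains its minimum $\mu$ on $C$ at some point $w$. Suppose that $\mu>0$.

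If $f(y_j,w)<\mu$ for some $j$, the induction hypothesis gives $w'\in C$ with $f(y_i,w')\le0$ for all $i\ne j$. By convexity, $g([w,w']_t)<\mu$ for small $t$, which is impossible. Hence $f(y_i,w)=\mu>0$, and so $f(w,y_i)<0$, for every $i$.

The closed convex set $\{y:f(w,y)\le\max_if(w,y_i)\}$ contains every $y_i$. It therefore contains $w$, and this gives $f(w,w)<0$, a contradiction. □

We fix one such point $z_\ell$ for each $\ell$.

**Lemma 2.4.** *Assume (H) and (F1)–(F3), and let $h_0\le\ell\le\ell'<h^*$. Then*
$$f(x,z_\ell)<0\quad\text{whenever }h(x)<\ell,\qquad\text{and}\qquad d^q(z_\ell,z_{\ell'})\le\ell'-\ell .$$

*Proof.* Since $h(z_\ell)<h^*$, the point $z_\ell$ is not a solution. By (F3) there is $y\in\operatorname{dom}h$ with $f(z_\ell,y)<0$. Let $h(x)<\ell$. For small $t$ we have $[x,y]_t\in\mathcal D_\ell$, so Lemma 2.3(i) yields
$$0\le f(z_\ell,[x,y]_t)\le(1-t)f(z_\ell,x)+tf(z_\ell,y).$$
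Thus $f(z_\ell,x)>0$, and hence $f(x,z_\ell)<0$.

We have also shown that $h\ge\ell$ on the closed convex set $C=\{x:f(z_\ell,x)\le0\}$. So $z_\ell$ minimizes $h$ on $C$, with value $\ell$. Since $z_\ell\in\mathcal D_{\ell'}$, we have $z_{\ell'}\in C$. Lemma 2.2 now gives the second inequality. □

We also use the inequality of von Bahr and Esseen [1]: martingale differences $X_k$ satisfy $\mathbb E|\sum X_k|^r\le2\sum\mathbb E|X_k|^r$ for $1\le r\le2$. Together with Doob's maximal inequality it gives
$$\mathbb P\Big(\max_{n\le N}\Big|\sum_{k<n}X_k\Big|>\delta\Big)\le\frac2{\delta^r}\sum_{k<N}\mathbb E|X_k|^r.\tag{2.2}$$

## 3. Main algorithm and its convergence analysis

The method sees $f$ only through an oracle. When queried at $u_n$, the oracle returns a function $m_n:\mathcal D\to\mathbb R$. Let $\mathcal F_n$ be the $\sigma$-field of the history before this call. As usual, $u_n$ is assumed $\mathcal F_n$-measurable, and the quantities $L_n$ and $e_n(y)$ below are assumed $\mathcal F_{n+1}$-measurable.

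- **(O1)** The function $m_n$ is convex and lsc, and there is $L_n\ge0$ with $m_n(y)\ge-L_n\,d(u_n,y)$ for all $y$.
- **(O2)** There is a function $\lambda:\mathcal D\to(0,\infty)$, locally bounded away from zero, such that for each $y\in\operatorname{dom}h$
$$m_n(y)\le\lambda(u_n)f(u_n,y)+e_n(y),\qquad\mathbb E[e_n(y)\mid\mathcal F_n]=0 .$$
- **(O3)** There are $r>1$ and finite constants $K(\ell,y)$ such that for each $\ell$ and each $y\in\operatorname{dom}h$
$$\mathbb E\big[L_n^r+|e_n(y)|^r\mid\mathcal F_n\big]\le K(\ell,y)\quad\text{on the event }\{h(u_n)\le\ell\}.$$

The same $\lambda$, $r$ and $K$ serve for all calls. The algorithm uses none of them, and it does not use $L_n$. Put $q'=q/(q-1)\le2$. By Jensen's inequality we may lower $r$, so **we assume $1<r\le q'$**.

Two cases are typical.

*Exact data.* Suppose that $f(x,y)\ge-\Lambda(x)d(x,y)$ with $\Lambda$ locally bounded. Take $\lambda=1/\max\{1,\Lambda\}$, $m_n=\lambda(u_n)f(u_n,\cdot)$, $L_n=1$ and $e_n=0$.

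*Unbiased samples.* Suppose that $m_n$ is convex and lsc, and that
$$\mathbb E[m_n(y)\mid\mathcal F_n]=f(u_n,y),\qquad|m_n(y)|\le L_nd(u_n,y).\tag{3.1}$$
Suppose also that $\mathbb E[L_n^r\mid\mathcal F_n]$ is uniformly bounded on $\{h(u_n)\le\ell\}$ for each $\ell$. Then (O1)–(O3) hold with $\lambda=1$, because $\mathcal D_\ell$ is bounded.

For $\eta>0$ define
$$\varphi_\eta(s)=\begin{cases}s,&s\ge-\eta,\\-\eta-\eta\log(-s/\eta),&s<-\eta.\end{cases}$$
This function is convex, increasing and continuously differentiable, and $\varphi_\eta(s)\ge s$.

---

**Algorithm 1** (Restarted dual averaging with adaptive discount)

For $j=1,2,\dots$ perform the following run with $N=2^j$, $\alpha=j^22^{-j}$ and $\eta=1/j$.

**Step 0:** Set $n=0$, $G_0=0$ and $u_0=\arg\min_{\mathcal D}h$.

**Step 1:** Query the oracle at $u_n$ and put $H_n=G_n+\alpha m_n$.

**Step 2:** Compute
$$u_{n+1}=\arg\min_{y\in\mathcal D}\big\{h(y)+\varphi_\eta(H_n(y))\big\}.$$

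**Step 3:** Put
$$\theta_n=\frac{\eta}{\max\{\eta,-H_n(u_{n+1})\}},\qquad G_{n+1}=\theta_nH_n .$$

**Step 4:** Increase $n$ by one. If $n<N$, return to Step 1. Otherwise output $\zeta_j=u_N$.

---

**Remark.** Fewer than $2^{j+1}$ oracle calls are made before $\zeta_j$ is output. The function $G_n$ is a positive combination of $n$ models. If the models are affine, it is stored as one vector and one scalar. In a general metric space all $n$ terms may have to be kept.

We analyse one run with arbitrary $N$, $\alpha>0$ and $\eta>0$. Write
$$\beta_n=h(u_n)+G_n(u_n),\qquad\psi_n=\theta_n^{-1}-1\ge0,\qquad M_n(y)=\alpha\sum_{k<n}e_k(y).$$

**Lemma 3.1.** *Under (H), (O1) and (O2) the run is well defined, and*
$$h(y)+G_n(y)\ge\beta_n+d^q(u_n,y)\qquad\forall\,y\in\mathcal D,\tag{3.2}$$
$$h(u_n)\le\beta_n+\eta,\tag{3.3}$$
$$\beta_{n+1}\ge\beta_n+\eta\psi_n-(\alpha L_n)^{q'}.\tag{3.4}$$
*Moreover, if $y\in\operatorname{dom}h$ and $f(u_k,y)\le0$ for all $k<n$, then*
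$$G_n(y)\le2\max_{k\le n}|M_k(y)|.\tag{3.5}$$

*Proof.* The function $\varphi_\eta\circ H_n$ is convex and lsc. By (O1) it is bounded below by $-a-a'd(u_0,\cdot)$ for some numbers $a,a'$. Also $h\ge d^q(u_0,\cdot)$. So Lemma 2.2 applies to Step 2.

For $n=0$, inequality (3.2) is Lemma 2.2 and (3.3) is trivial. Now put $u=u_{n+1}$ and let $y\in\operatorname{dom}h$. Comparing $u$ with $[u,y]_t$ in Step 2 gives
$$0\le t\big(h(y)-h(u)\big)-t(1-t)d^q(u,y)+\varphi_\eta\big((1-t)H_n(u)+tH_n(y)\big)-\varphi_\eta(H_n(u)).$$
Divide by $t$ and let $t\downarrow0$. Since $\varphi_\eta'(H_n(u))=\theta_n$, we obtain (3.2) at index $n+1$.

By Step 3, $G_{n+1}(u)\ge-\eta$, with equality if $\psi_n>0$. This proves (3.3). Step 3 also gives
$$G_{n+1}=G_n+\alpha m_n-\psi_nG_{n+1}.\tag{3.6}$$
Evaluate (3.6) at $u$ and put $s=d(u_n,u)$. By (3.2) and (O1),
$$\beta_{n+1}=h(u)+G_n(u)+\alpha m_n(u)+\eta\psi_n\ge\beta_n+s^q-\alpha L_ns+\eta\psi_n .$$
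Since $as-s^q\le a^{q'}$ for all $a,s\ge0$, inequality (3.4) follows.

Finally, fix $n$ and put $\Theta_k=\theta_k\cdots\theta_{n-1}$ for $0\le k<n$, and $\Theta_{-1}=0$. These numbers are nondecreasing in $k$ and at most $1$, and $G_n=\alpha\sum_{k<n}\Theta_km_k$. If $f(u_k,y)\le0$ for all $k<n$, then (O2) and summation by parts give
$$G_n(y)\le\alpha\sum_{k<n}\Theta_ke_k(y)=\sum_{k<n}(\Theta_k-\Theta_{k-1})\big(M_n(y)-M_k(y)\big).$$
This implies (3.5). The argument is pathwise, so it does not matter that $\Theta_k$ depends on later samples. □

Next we describe the event on which the noise is harmless. Fix a level $\bar\ell$, a number $\delta\in(0,1]$ and a finite set $Y\subset\operatorname{dom}h$. Let $I_n$ be the indicator of $\{h(u_n)\le\bar\ell\}$. Let $\Omega(\bar\ell,\delta,Y)$ be the event that
$$\sum_{n<N}I_n(\alpha L_n)^r\le\delta\qquad\text{and}\qquad\max_{y\in Y}\,\max_{n\le N}\Big|\alpha\sum_{k<n}I_ke_k(y)\Big|\le\delta .$$
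Each $I_n$ is $\mathcal F_n$-measurable. So (O3), Markov's inequality and (2.2) give
$$\mathbb P\big(\Omega(\bar\ell,\delta,Y)\big)\ge1-C(\bar\ell,\delta,Y)\,N\alpha^r,\tag{3.7}$$
with a constant that does not depend on $N$, $\alpha$ or $\eta$.

Suppose that this event occurs and that all $I_n$ equal $1$. Then $\alpha L_n\le1$ for every $n$, so $\sum_n(\alpha L_n)^{q'}\le\delta$. Since $\beta_0=h_0$, inequality (3.4) yields
$$\beta_k\le\beta_n+\delta\quad(k\le n\le N),\qquad\eta\sum_{n<N}\psi_n\le\beta_N-h_0+\delta.\tag{3.8}$$

The main step is to show that $\beta_n$ cannot stall below $h^*$.

**Lemma 3.2.** *Assume (H), (F1)–(F3) and (O1)–(O3). Let $b<h^*$ and $\varepsilon\in(0,1]$. There are $\delta\in(0,\varepsilon]$, a finite set $Y\subset\operatorname{dom}h$ and a number $T$ with the following property. If $\eta\le\delta$, $\eta\alpha N\ge T$ and $\bar\ell\ge b+1$, then $\max_{n\le N}\beta_n>b$ on $\Omega(\bar\ell,\delta,Y)$.*

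*Proof.* Since $\beta_0=h_0$, we may assume that $b\ge h_0$. Choose $b<c<c'<h^*$, and put
$$z=z_{c'},\qquad Z=\{z_\ell:h_0\le\ell\le c\}.$$
By Lemma 2.4, the set $Z$ is a continuous image of an interval, hence compact, and $f(\cdot,z)<0$ on $Z$.

By (F2) and (O2), each point of $Z$ has a neighbourhood on which $\lambda(\cdot)f(\cdot,z)$ is bounded above by a negative constant. Compactness gives $\gamma>0$ and $\delta\in(0,\varepsilon]$ such that $3\delta\le c-b$ and
$$\lambda(x)f(x,z)\le-\gamma\qquad\text{whenever }\operatorname{dist}(x,Z)^q\le5\delta.\tag{3.9}$$
Let $Y$ consist of $z$ and of the points $z_\ell$ with $\ell\in\{h_0,h_0+\delta,h_0+2\delta,\dots\}$ and $\ell\le c$. Put $A=c'+1$ and $T=4A^2/\gamma$.

Suppose that the event occurs and that $\beta_n\le b$ for all $n\le N$. By (3.3), all $I_n$ equal $1$. Hence (3.8) holds, and $|M_n(y)|\le\delta$ for all $y\in Y$ and $n\le N$.

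*The run stays near $Z$.* Fix $n\le N$. By (3.3) and (3.8),
$$h(u_k)\le\beta_k+\eta\le\beta_n+2\delta\qquad(k\le n).$$
In particular $\beta_n+2\delta\ge h_0$. So there is a grid value $\ell\in[\beta_n+2\delta,\beta_n+3\delta]$, and it satisfies $\ell\le c$. The points $u_0,\dots,u_n$ all lie in $\mathcal D_\ell$, and therefore $f(u_k,z_\ell)\le0$ for $k\le n$. By (3.2) and (3.5),
$$d^q(u_n,z_\ell)\le\ell+2\delta-\beta_n\le5\delta .$$
Thus (3.9) applies to every $u_n$.

*The run cannot stay there for $N$ steps.* By (3.2) and (3.8),
$$-G_n(z)\le h(z)-\beta_n\le A\qquad\text{and}\qquad\eta\sum_{n<N}\psi_n\le b+1\le A.$$
Evaluate (3.6) at $z$ and sum over $n<N$. Using (O2) and (3.9), we get
$$-A\le G_N(z)\le-\gamma\alpha N+\delta+\frac{A^2}{\eta}.$$
Since $\eta\le\delta\le1\le A$, this gives $\gamma\eta\alpha N\le3A^2$. That contradicts $\eta\alpha N\ge T$. □

**Theorem 3.3.** *Assume (H), (F1)–(F3) and (O1)–(O3), with $1<r\le q'$. Let $B_j$ be the largest value of $\beta_n$ in the $j$-th run of Algorithm 1.*

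*(a) Suppose that $h^*<\infty$, and let $\zeta^*$ be the unique minimizer of $h$ on $S_{EP}$. Then, almost surely,*
$$d(\zeta_j,\zeta^*)\to0,\qquad h(\zeta_j)\to h^*,\qquad B_j\to h^* .$$

*(b) Suppose that $h^*<\infty$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending on the problem and the oracle, such that every run with $\eta\le1/C_\varepsilon$ and $\eta\alpha N\ge C_\varepsilon$ satisfies $d(u_N,\zeta^*)\le\varepsilon$ with probability at least $1-C_\varepsilon N\alpha^r$.*

*(c) If $h^*=\infty$, in particular if $S_{EP}=\emptyset$, then $B_j\to\infty$ almost surely.*

*Proof.* We distinguish two cases.

**Case 1:** $h^*<\infty$. Lemmas 2.2 and 2.3(i) show that $\zeta^*$ exists and is unique. Let $\varepsilon\in(0,1]$, and take $\delta$, $Y$ and $T$ from Lemma 3.2 with $b=h^*-\varepsilon$. Consider a run with $\eta\le\delta$ and $\eta\alpha N\ge T$, on the event $\Omega(h^*+3,\delta,Y\cup\{\zeta^*\})$.

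We show by induction that all $I_n$ equal $1$. Suppose that $I_k=1$ for all $k<n$. By (F1), $f(u_k,\zeta^*)\le0$ for every $k$. So (3.2) and (3.5) give
$$\beta_n+d^q(u_n,\zeta^*)\le h^*+2\delta.\tag{3.10}$$
By (3.3), $h(u_n)\le h^*+3\delta$, and hence $I_n=1$.

Thus (3.8) and (3.10) hold throughout the run. Lemma 3.2 gives an index $k$ with $\beta_k>h^*-\varepsilon$, so $\beta_N\ge h^*-\varepsilon-\delta$ by (3.8). Since $\delta\le\varepsilon$, we conclude that
$$d^q(u_N,\zeta^*)\le4\varepsilon,\qquad h(u_N)\le h^*+3\varepsilon,\qquad\Big|\max_{n\le N}\beta_n-h^*\Big|\le2\varepsilon.\tag{3.11}$$
Together with (3.7), this proves (b) after renaming $\varepsilon$.

In the $j$-th run of Algorithm 1 we have
$$\eta=1/j,\qquad\eta\alpha N=j,\qquad N\alpha^r=j^{2r}2^{-j(r-1)}.$$
The last quantity is summable in $j$. By the Borel–Cantelli lemma, (3.11) holds almost surely for all large $j$. We apply this with $\varepsilon=1,\frac12,\frac13,\dots$. The lower bound $\liminf h(\zeta_j)\ge h^*$ follows because $h$ is lsc. This proves (a).

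**Case 2:** $h^*=\infty$. For each integer $b$, apply Lemma 3.2 with $\varepsilon=1$ and $\bar\ell=b+1$. By (3.7) and the Borel–Cantelli lemma, almost surely $B_j>b$ for all large $j$. This proves (c). □

## 4. Applications

We first return to the setting of [22]. Condition (C3) is weakened to norm upper semicontinuity, and (C2) is replaced by local boundedness of a subgradient.

**Corollary 4.1.** *Let $\mathcal D$ be a closed convex subset of a Hilbert space $\mathcal E$. Assume (C1), (C4) and $S_{EP}\ne\emptyset$, and let $f(\cdot,y)$ be norm upper semicontinuous on $\mathcal D$ for each $y\in\mathcal D$. Let $g(x)\in\partial f(x,\cdot)(x)$ be a selection that is locally bounded on $\mathcal D$. Run Algorithm 1 with*
$$h=\|\cdot\|^2,\qquad m_n(y)=\frac{\langle g(u_n),y-u_n\rangle}{\max\{1,\|g(u_n)\|\}} .$$
*Then $\zeta_j\to P_{S_{EP}}(0)$ in norm. If the inequality in (C2) holds on all of $\mathcal E$, then every selection $g$ is locally bounded on $\mathcal D$.*

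*Proof.* Each $f(x,\cdot)$ is finite, convex and lsc on $\mathcal E$, hence continuous. Theorem 3.3 applies with $\lambda=1/\max\{1,\|g\|\}$, $L_n=1$ and $e_n=0$.

For the last claim, fix $a\in\mathcal D$ and put $\kappa_x=f(x,\cdot)-f(x,a)$. By (C2) and the continuity of $f(a,\cdot)$, there are $s,R>0$ such that $\kappa_x\le R$ on the closed ball of radius $2s$ about $a$ whenever $\|x-a\|\le s$. Since $\kappa_x(a)=0$, convexity gives $\kappa_x(x)\ge-\kappa_x(2a-x)\ge-R$. Hence $s\langle g(x),v\rangle\le\kappa_x(x+sv)-\kappa_x(x)\le2R$ for every unit vector $v$. □

In this setting $H_n(y)=\langle a_n,y\rangle+b_n$ is affine, and (3.2) shows that $u_{n+1}=P_{\mathcal D}(-\theta_na_n/2)$. So Step 2 is a search for the single scalar $\theta_n$.

Next, let $\mathcal E$ be a Banach space whose modulus of convexity is of power type $q\ge2$. An example is $L^p$ with $1<p<\infty$ and $q=\max\{p,2\}$. By Xu's inequality [21] there is $c>0$ such that
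$$\|(1-t)x+ty\|^q\le(1-t)\|x\|^q+t\|y\|^q-c\,t(1-t)\|x-y\|^q.\tag{4.1}$$
Thus $h=\|\cdot\|^q/c$ satisfies (H).

**Corollary 4.2.** *Let $\mathcal D$ be a closed convex subset of such a space. Let $\mathcal A:\mathcal D\to\mathcal E^*$ be pseudomonotone and norm-to-weak continuous, and suppose that the variational inequality for $\mathcal A$ on $\mathcal D$ has a solution. Let $g_n$ satisfy $\mathbb E[g_n\mid\mathcal F_n]=\mathcal Au_n$. Assume that, for some $r>1$, the moments $\mathbb E[\|g_n\|^r\mid\mathcal F_n]$ are uniformly bounded for $u_n$ in any bounded set. With $m_n(y)=\langle g_n,y-u_n\rangle$, the outputs $\zeta_j$ converge almost surely in norm to the solution of least norm.*

*Proof.* The bifunction $f(x,y)=\langle\mathcal Ax,y-x\rangle$ is affine and continuous in $y$. It is continuous in $x$ because weakly convergent sequences are bounded. Finally, (3.1) holds with $L_n=\|g_n\|$. □

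In a Hilbert space one may take $\mathcal A=I-\mathcal B$ for a continuous pseudocontraction $\mathcal B:\mathcal D\to\mathcal D$ that has a fixed point. Then $\mathcal A$ is monotone, and testing with $y=\mathcal Bx$ shows that the solutions are the fixed points of $\mathcal B$. So both problem classes of [22, Section 4] are covered without Lipschitz or weak continuity.

We now turn to nonlinear spaces. Let $\mathcal D$ be a complete geodesic space, let $[x,y]_t$ run along a chosen geodesic, and fix $o\in\mathcal D$. A multiple of $d^q(o,\cdot)$ satisfies (H) in each of the following cases.

- Hadamard spaces, with $q=2$.
- Complete CAT(1) spaces of diameter less than $\pi/2$, with $q=2$ [19].
- The Wasserstein space $(\mathcal P_p(\mathbb R^k),W_p)$ for $2\le p<\infty$, with $o=\delta_0$ and $q=p$. To see this, integrate (4.1) in $\mathbb R^k$ against an optimal coupling. Convexity here is ordinary displacement convexity.

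**Corollary 4.3.** *In any of these spaces, let $f(x,y)=\mathbb E F(x,y;\xi)$. Assume that $F(x,\cdot\,;\xi)$ is convex and lsc, and that $|F(x,y;\xi)|\le L(\xi)d(x,y)$ with $\mathbb E L(\xi)^r<\infty$ for some $r>1$. Assume also that $f$ satisfies (F1) and (F2), and that $S_{EP}\neq\emptyset$. With $m_n=F(u_n,\cdot\,;\xi_n)$ for independent copies $\xi_n$ of $\xi$, the outputs $\zeta_j$ converge almost surely to the solution nearest to $o$.*

*Proof.* The function $f(x,\cdot)$ is convex, and it is lsc by Fatou's lemma. Moreover, (3.1) holds with $L_n=L(\xi_n)$. □

Finally, consider a nonatomic game whose action space carries a probability measure $\pi$. Let $\mathcal D$ be the set of probability densities in $L^1(\pi)$, with the $L^1$ distance and line segments. A population state $x\in\mathcal D$ produces a cost function $V(x)\in L^\infty(\pi)$. The equilibria in $\mathcal D$ are the solutions of (EP) for
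$$f(x,y)=\int V(x)\,(y-x)\,d\pi .$$
This bifunction is pseudomonotone if, for example, $V$ is monotone in the sense of Lasry and Lions.

**Corollary 4.4.** *Let $V$ be continuous from the $L^1$ norm to the weak-star topology, and let $f$ be pseudomonotone. Suppose that some equilibrium has finite entropy $\int x\log x\,d\pi$. Let $V_n$ be conditionally unbiased samples of $V(u_n)$, with $\mathbb E[\|V_n\|_\infty^r\mid\mathcal F_n]$ uniformly bounded for some $r>1$. Take*
$$h(x)=2\int x\log x\,d\pi,\qquad m_n(y)=\int V_n\,(y-u_n)\,d\pi .$$
*Then $\zeta_j$ converges almost surely in $L^1(\pi)$ to the equilibrium that minimizes $h$.*

*Proof.* The function $h$ is nonnegative and lsc. Let $x,y\in\operatorname{dom}h$ and $w=(1-t)x+ty$. Pinsker's inequality gives
$$(1-t)h(x)+th(y)-h(w)=2(1-t)\mathrm{KL}(x\,|\,w)+2t\,\mathrm{KL}(y\,|\,w)\ge t(1-t)\|x-y\|_1^2 .$$
So (H) holds with $q=2$. The bifunction is continuous in each variable, and bounded densities are dense in $\mathcal D$. This gives (F2) and (F3). Finally, (3.1) holds with $L_n=\|V_n\|_\infty$. □

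## 5. Illustrations

Both examples are analytic. No computer experiments are reported.

**Example 5.1** (Theorem 3.2 of [22] fails as stated). Let $\mathcal D=\mathcal E=\mathbb R$ and $f(x,y)=(x-1)(y-x)$. Then (C1)–(C4) hold with $k_1=k_2=\frac12$, and $S_{EP}=\{1\}$. In this example we use the notation of Algorithm 1 of [22], with
$$u_0=u_1=0,\qquad\phi_n=0,\qquad\sigma=\mu=\rho_1=\tfrac12 .$$
Put $\chi_n=(1-\psi_n)u_n$ and $t_n=1-\chi_n$. The two proximal steps give
$$v_n=\chi_n+\rho_nt_n,\qquad u_{n+1}=\chi_n+\rho_n(1-\rho_n)t_n .$$
By induction $0\le u_n<1$ and $0<t_n\le1$, so the method never stops. The quotient in its stepsize rule equals
$$\frac{\mu(1-\rho_n)\rho_n^2t_n^2}{1+\frac12\rho_n^2(1-\rho_n^2)t_n^2}\in(0,\rho_n^2].$$
Hence $\rho_{n+1}\le\rho_n^2$ and $\sum\rho_n<\infty$. Since $u_{n+1}\le(1-\psi_n)u_n+\rho_n$ and $\sum\psi_n=\infty$, we get $u_n\to0$, which is not a solution. Corollary 4.1 applies to the same problem and gives $\zeta_j\to1$.

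**Example 5.2** (A first moment is not enough for any method). Let $\mathcal D=[-1,1]$ and $h(x)=x^2$. Let $\xi_1,\xi_2,\dots$ be independent, with a common integrable law $P$ of mean $a$. Put
$$f(x,y)=a(y-x),\qquad m_n(y)=\xi_n(y-u_n).$$
All our hypotheses hold, except that (O3) is guaranteed only with $r=1$. The least-norm solution $\zeta^*(P)$ is $0$ if $a=0$, and $-1$ if $a>0$.

The output $x_n$ of any method after $n$ calls is a function of $\xi_1,\dots,\xi_n$ and an independent random seed. We claim that $x_n$ cannot converge in probability to $\zeta^*(P)$ for every integrable $P$. The obstruction is the one found by Dembo and Peres [6] for tests about a mean. We give a direct proof.

Suppose that such a method exists. Let $a_k=0$ for even $k$ and $a_k=2^{-k}$ for odd $k$. Start with $P_0=\delta_0$. Given a finitely supported law $P_k$ of mean $a_k$, choose a positive integer $n_k$, larger than the earlier ones, such that
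$$|x_{n_k}-\zeta^*(P_k)|<\tfrac14\quad\text{with probability at least }0.9\text{ under }P_k .$$
Put $\epsilon_k=2^{-k}/(20n_k)$ and $P_{k+1}=(1-\epsilon_k)P_k+\epsilon_k\delta_{s_k}$, where $s_k$ is chosen to make the mean equal to $a_{k+1}$.

We have $\epsilon_k|s_k|\le a_k+a_{k+1}$, so the first absolute moments of the laws $P_k$ are bounded. These laws therefore converge in total variation to an integrable law $P$, and
$$\sup_E|P(E)-P_k(E)|\le\sum_{i\ge k}\epsilon_i\le\frac1{10n_k}.$$
Replacing $P_k$ by $P$ thus changes the probability of any event determined by $n_k$ samples and the seed by at most $0.1$.

So under $P$, with probability at least $0.8$, the output $x_{n_k}$ is within $\frac14$ of $0$ when $k$ is even, and within $\frac14$ of $-1$ when $k$ is odd. It cannot converge in probability to a constant. This proves the claim.

## 6. Conclusions

Under (H), (F1)–(F3) and (O1)–(O3), one noisy convex model per step is enough to find the $h$-minimal solution of a pseudomonotone equilibrium problem, whenever a solution with finite $h$ exists. Convergence is almost sure and in the metric, and the moment condition $r>1$ is sharp. The proof replaces weak compactness by the compactness of the curve $\ell\mapsto z_\ell$.

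The result has three limitations. Convergence is proved for the outputs of the restarted runs, not for all inner iterates. The constant $C_\varepsilon$ depends on the problem, and no rate in $\varepsilon$ is claimed. In a general nonlinear space the subproblem grows during a run.
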